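# Continuum limits of constrained diffusions: Application to filaments with hydrodynamic interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study diffusions restricted to a manifold when the dimension, the number of constraints and the curvature tend to infinity together. We introduce a static condition on the equilibrium distribution, which bounds its covariance under a harmonic restraint. Under this condition the stationary dynamics depends continuously on the distribution, with a dimension-free Hölder estimate for Laplace transforms of time correlations. Under further closability and ellipticity assumptions, convergence extends to configuration-dependent mobilities. We verify the condition for semiflexible chains with free ends.

As an application, we consider a chain of $N$ beads in $\mathbb R^3$ with Rotne–Prager–Yamakawa hydrodynamic interactions, bead radius proportional to the bond length, and no excluded volume. Started at equilibrium and slowed down by a factor $\log N$, its shape converges in law to a diffusion on inextensible curves with the mobility of resistive force theory. The limit is the same for rigid bonds, for rigid bonds with the Fixman correction, and for sufficiently stiff springs.

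## 1 Introduction

The overdamped motion of a system with potential $V$, subject to constraints $q(x)=0$, is described by
$$dX_t=-P(X_t)\nabla V(X_t)\,dt+\sqrt2\,P(X_t)\circ dW_t,\tag{1.1}$$
where $P$ projects orthogonally on the tangent space of $\Sigma=\{q=0\}$. Ciccotti, Lelièvre and Vanden-Eijnden [4] proved that (1.1) samples $e^{-V}d\sigma_\Sigma$, where $\sigma_\Sigma$ is the surface measure, and gave consistent schemes for it. They also showed that stiff restraints lead to a different diffusion, whose equilibrium carries the Fixman factor $(\det G)^{-1/2}$, with $G=\nabla q^T\nabla q$.

These results concern a fixed manifold. When a filament is simulated as a chain of beads, there is one constraint per bond, and the number of constraints is a discretization parameter. The beads are also coupled through the solvent by a full mobility matrix. As the chain is refined, one hopes to recover the equation of a slender inextensible filament,
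$$\partial_tX=(\mathrm{Id}+\tau\otimes\tau)\big(-\kappa\,\partial_s^4X+\partial_s(\sigma\tau)\big)+\text{noise},\qquad \tau=\partial_sX,\quad|\tau|=1,\tag{1.2}$$
where the tension $\sigma$ is the Lagrange multiplier.

Equation (1.2) is only formal, because $\tau$ is as rough as a Brownian path. The curvature of $\Sigma$ diverges. Maxian, Sprinkle and Donev [17] observe that the Itô drifts produced by the constraints and by the hydrodynamics do not converge, and they leave open how to make sense of a continuum limit. The questions are therefore when convergence of the equilibrium distributions forces convergence of the constrained dynamics, and whether the way the constraints are imposed survives in the limit.

### 1.1 Summary of the results

In Section 2, we define *regular* distributions by a bound on the covariance of $X$ given $X+\sqrt t\,\xi$, where $\xi$ is standard Gaussian. For the identity mobility, the stationary dynamics is continuous on this class, with an estimate that involves neither the dimension nor the number of constraints (Theorem 2.2). Theorem 2.4 treats variable mobilities, which may degenerate on rare sets.

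In Section 3, we prove that semiflexible chains with free ends are regular, uniformly in the number of bonds (Theorem 3.1). This is the main estimate of the paper.

In Section 4, we derive the diffusion corresponding to (1.2) from chains with hydrodynamic interactions (Theorem 4.1). Neither the Fixman factor nor the projector appears in its Dirichlet form. Three lemmas on the equilibrium chain are proved in Appendices A, B and C.

All convergence results are in law, for processes started at equilibrium. We do not treat excluded volume, lubrication, or beads whose radius stays fixed as $N\to\infty$.

### 1.2 Comparison with earlier work

Convergence of reversible dynamics is usually studied through Mosco convergence of Dirichlet forms [14, 19]. It follows from convergence of the measures in the log-concave case [1] and under lower curvature bounds [9]. Some non-convex perturbations of Gaussian measures are treated in [10]. Our chains satisfy none of these hypotheses. Conversely, Theorem 2.2 applies to all log-concave measures on a fixed Hilbert space, although [1] also allows non-stationary initial data.

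Covariances under Gaussian restraints are the basic object of stochastic localization [6] and of the Polchinski flow [3], where they yield functional inequalities. The computation in Lemma 2.3 comes from that theory, and its log-concave case is in [13]. What is new here is its use for stability of the dynamics, and the covariance bound for a diverging number of constraints.

For filaments, a static continuum limit is proved in [12], and a deterministic convergence to resistive force theory in [20]. Constrained Brownian dynamics at fixed $N$ is reviewed in [18]. The idea that thermal undulations store length, and so make a filament effectively extensible, comes from physics [7]. Lemma 3.4 is a quantitative version of it.

### 1.3 Assumptions and notation

The inverse temperature is $1$. Let $H$ be a separable Hilbert space. Let $\mathcal C$ be the set of functions $f(\langle x,e_1\rangle,\dots,\langle x,e_k\rangle)$ with $e_i\in H$ and $f\in C_b^\infty$. A *mobility* is a bounded measurable field $M(x)$ of nonnegative symmetric operators. Operators on a subspace are extended by zero.

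For a probability measure $\mu$ on $H$, let $\mathcal E_{\mu,M}$ be the lower semicontinuous envelope in $L^2(\mu)$ of $F\mapsto\int\langle M\nabla F,\nabla F\rangle d\mu$, $F\in\mathcal C$. It is a Dirichlet form [19]. The *dynamics of $(\mu,M)$* is the associated stationary Markov process, with semigroup $P_s$. We omit $M$ when $M=\mathrm{Id}$.

If $\mu$ has a smooth positive density on $\Sigma$, then, where $M$ is positive definite, taking the envelope replaces $M$ by the usual constrained mobility $M-M\nabla q(\nabla q^TM\nabla q)^{-1}\nabla q^TM$. For $M=\mathrm{Id}$ the dynamics is (1.1).

Time correlations are encoded in
$$
\begin{aligned}
J_{\mu,M}(\alpha,f)&=\inf_{F\in\mathcal C}\int\big(\langle M\nabla F,\nabla F\rangle+\alpha(F-f)^2\big)d\mu\\
&=\alpha\int f^2d\mu-\alpha^2\int_0^\infty e^{-\alpha s}\,\mathbf E[f(X_0)f(X_s)]\,ds,\qquad\alpha>0.
\end{aligned}\tag{1.3}
$$
A *test function* is a $1$-Lipschitz $f$ with $|f|\le1$. For such $f$, truncation shows that one may require $|F|\le2$ in (1.3). We write $d(\mu,\nu)$ for the supremum of $\int f\,d(\mu-\nu)$ over test functions.

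Constants $c,C>0$ may change from line to line and never depend on the dimension. The $L^p$ norm of a random variable is $\|\cdot\|_p$. The notation $O(t^\infty)$ means $O(t^D)$ for every $D$.

## 2 Stability of the dynamics with respect to the equilibrium distribution

### 2.1 The case of the identity mobility

Let $\mu$ be carried by a finite-dimensional subspace $H_0$ of $H$. Let $X\sim\mu$ and $Z_t=X+B_t$, where $B$ is an independent Brownian motion in $H_0$. Let $p_t$ be the density of $Z_t$. Then $-\log p_t(z)$ is the free energy of the system restrained near $z$ by a spring of stiffness $1/t$, and
$$\nabla^2\log p_t(z)=t^{-2}\,\mathrm{Cov}(X\mid Z_t=z)-t^{-1}\mathrm{Id}.\tag{2.1}$$
Put $\lambda_t=t^{-1}\|\mathrm{Cov}(X\mid Z_t)\|$, using the operator norm.

**Definition 2.1.** Let $K\ge1$ and $0<\gamma\le\frac12$. The measure $\mu$ is *$(K,\gamma)$-regular* if
$$\mathbf E\big[\lambda_t^3\,;\ \lambda_t>1+Kt^\gamma\big]\le Kt^2\qquad(0<t\le1).$$
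We denote by $\mathcal P(K,\gamma)$ the weak closure of the set of such measures.

**Theorem 2.2.** *For $\mu,\nu\in\mathcal P(K,\gamma)$, $\alpha>0$ and every test function $f$,*
$$|J_\mu(\alpha,f)-J_\nu(\alpha,f)|\le C(K,\gamma,\alpha)\,d(\mu,\nu)^{\gamma/2}.$$
*If $\mu_n\in\mathcal P(K,\gamma)$ converges weakly to $\mu$, then the dynamics of $\mu_n$ converges to that of $\mu$ in finite-dimensional distributions.*

The proof rests on a smoothing operator. For bounded $F$, put
$$u_t(z)=\mathbf E[F(X)\mid Z_t=z],\qquad S_tF(x)=\mathbf E\,u_t(\Pi x+B_t),$$
where $\Pi$ projects on $H_0$. On $L^2(\mu)$, $S_t$ is a nonnegative self-adjoint Markov operator.

**Lemma 2.3.** *Let $\mu$ be $(K,\gamma)$-regular, $F\in\mathcal C$, $|F|\le1$ and $t\le1$. With constants depending only on $K$ and $\gamma$:*

(a) *$S_tF\in\mathcal C$, $|S_tF|\le1$, and $\|\nabla^kS_tF\|\le Ct^{-k/2}$ on $H$ for $k=1,2$;*

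(b) *$\|\nabla S_tF\|\le(1+Ct^\gamma)\,S_t\|\nabla F\|+e_t$ holds $\mu$-a.e., with $\|e_t\|_{L^2(\mu)}\le C\sqrt t$;*

(c) *$\|F-S_tF\|_{L^1(\mu)}\le C\sqrt t\,(1+\|\nabla F\|_{L^1(\mu)})$.*

PROOF: Item (a) holds for the Gaussian convolution of any function bounded by $1$.

Since $\nabla u_t=t^{-1}\mathrm{Cov}(F(X),X\mid Z_t)$, we have
$$\|\nabla u_t\|\le(\lambda_t/t)^{1/2}\,\mathrm{Var}(F(X)\mid Z_t)^{1/2}\le(\lambda_t/t)^{1/2}.\tag{2.2}$$
Let $\mathcal L=\frac12\Delta+\nabla\log p_t\cdot\nabla$. For any $g$ we have $(\partial_t-\frac12\Delta)(gp_t)=p_t(\partial_t-\mathcal L)g$. Hence $(\partial_t-\mathcal L)u=0$ and $(\partial_t-\mathcal L)\nabla u=\nabla^2\log p_t\,\nabla u$.

For $g=(\varepsilon^2+\|\nabla u\|^2)^{1/2}$, convexity, (2.1) and (2.2) give
$$(\partial_t-\mathcal L)g\le Kt^{\gamma-1}g+(\lambda_t/t)^{3/2}\,1_{\lambda_t>1+Kt^\gamma}.$$
Away from $t=0$, the function $gp_t$ and its derivatives are bounded, because $p_t(z)\mathbf E[\|X-z\|^k\mid Z_t=z]$ is bounded for each $k$. We apply Duhamel's formula to $e^{-Kt^\gamma/\gamma}gp_t$ and let $\varepsilon\to0$. For $0<s<t$ this gives
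$$\|\nabla u_t(Z_t)\|\le e^{Kt^\gamma/\gamma}\,\mathbf E\big[\|\nabla u_s(Z_s)\|+R_t\,\big|\,Z_t\big].\tag{2.3}$$
Here $R_t=\int_0^t(\lambda_r/r)^{3/2}1_{\lambda_r>1+Kr^\gamma}\,dr$, and regularity gives $\|R_t\|_2\le2\sqrt{Kt}$.

Expanding $F$ around $Z_s$ in (2.2), we find
$$\|\nabla u_s(Z_s)\|\le\lambda_s\|\nabla F(Z_s)\|+C_F(\lambda_s/s)^{1/2}\,\mathbf E[\|B_s\|^4\mid Z_s]^{1/2}.$$
So $(\|\nabla u_s(Z_s)\|-\|\nabla F(X)\|)_+\to0$ in $L^1$ as $s\to0$. Thus (2.3) also holds with $\|\nabla F(X)\|$ in place of $\|\nabla u_s(Z_s)\|$. Conditioning on $X$ proves (b).

For (c) we use the duality argument of [15]. Let $h\in\mathcal C$, $|h|\le1$, and $v_t=\mathbf E[h(X)\mid Z_t=\cdot\,]$. Since $(\partial_t-\mathcal L)(uv)=-\langle\nabla u,\nabla v\rangle$,
$$\int h\,(F-S_tF)\,d\mu=\int_0^t\mathbf E\langle\nabla u_s,\nabla v_s\rangle(Z_s)\,ds.\tag{2.4}$$
By (2.2), the integrand is at most $Cs^{-1/2}\mathbf E\|\nabla u_s(Z_s)\|+Ks$. The limiting form of (2.3) now gives (c). ∎

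PROOF OF THEOREM 2.2: Let $\mu$ be regular and $\nu$ arbitrary. Take a near-minimizer $F$ for $J_\mu$ with $|F|\le2$.

By (b) and (c), replacing $F$ by $S_tF$ increases the integral in (1.3) by at most $Ct^\gamma$. By (a), the new integrand is bounded and Lipschitz, with constants $Ct^{-3/2}$. Hence
$$J_\nu\le J_\mu+Ct^\gamma+Ct^{-3/2}d(\mu,\nu).$$
As an infimum of continuous functions of $\mu$, $J_\mu$ is upper semicontinuous. The inequality therefore extends to $\mu\in\mathcal P(K,\gamma)$. Choose $t=\min(1,d(\mu,\nu)^{1/2})$ and exchange $\mu$ and $\nu$. This proves the estimate.

We now show, for arbitrary mobilities, that convergence of all the $J(\alpha,f)$ implies convergence of the finite-dimensional distributions.

The functions $s\mapsto\int fP^n_sf\,d\mu_n$ are monotone and their Laplace transforms converge, so they converge pointwise. By polarization, for bounded Lipschitz $g$ and $h$,
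$$\|P^n_sg-h\|_{L^2(\mu_n)}\to\|P_sg-h\|_{L^2(\mu)}.$$
Choose $h$ close to $P_sg$ in $L^2(\mu)$. In the expectation of a product of observables at successive times, this removes the last time with an arbitrarily small error. We conclude by induction. ∎

### 2.2 The case of a variable mobility

**Theorem 2.4.** *Let $X_n\to X$ in probability in $H$, with laws $\mu_n$ and $\mu$. Assume that $\mu_n$ is $(K,\gamma)$-regular on a subspace $H_n$, and that $\nabla:\mathcal C\to L^2(\mu;H)$ is closable in $L^2(\mu)$. Let $M_n$ and $M$ be mobilities on $H_n$ and $H$ such that:*

(M1) *$M_n(x)\ge m_n(x)\,\mathrm{Id}$ on $H_n$, where $m_n\ge0$ and $\int_{\{m_n<c\}}m_n^{-1}d\mu_n\to0$ for some $c>0$;*

(M2) *for each $\phi$ in a dense subset of $H$, there are $\phi_n\in H_n$ with $\phi_n\to\phi$ and $\mathbf E\|M_n(X_n)\phi_n-M(X)\phi\|^2\to0$.*

*Then the dynamics of $(\mu_n,M_n)$ converges to that of $(\mu,M)$ in finite-dimensional distributions.*

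PROOF: It suffices to prove $J_{\mu_n,M_n}\to J_{\mu,M}$. For the upper bound, take a competitor built on vectors $\phi$ as in (M2), and replace each $\phi$ by $\phi_n$. We prove the lower bound in three steps.

*Step 1: compactness.* Call $(F_n,V_n)$ *admissible* if the $F_n\in\mathcal C$ are uniformly bounded, $V_n$ is bounded in $L^2(\mu_n;H)$, and $\|\nabla F_n-V_n\|_{L^1(\mu_n)}\to0$. We claim that, along a subsequence, $F_n(X_n)\to F(X)$ in $L^2$ for some $F$ in the domain of the closed gradient, and that
$$\|\nabla F\|_{L^2(\mu)}\le\liminf\|V_n\|_{L^2(\mu_n)}.\tag{2.5}$$

Fix $t$ and let $G_{n,t}=S_tF_n$, with $S_t$ built from $\mu_n$. In (b), the contribution of $\nabla F_n-V_n$ tends to zero in $L^1$. By (a) it may be truncated at $Ct^{-1/2}$, and then it tends to zero in $L^2$. Hence
$$\|\nabla G_{n,t}\|_{L^2(\mu_n)}\le(1+Ct^\gamma)\|V_n\|_{L^2(\mu_n)}+C\sqrt t+o(1).$$
By (a), the same bound holds in $L^2(\mu)$. Also by (a), a subsequence of $G_{n,t}$ converges pointwise for every $t=1/k$. By (c), $F_n(X_n)$ is then Cauchy in $L^1$, and its limit is a function of $X$. Lower semicontinuity, first in $n$ and then in $t$, gives (2.5).

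*Step 2: weak convergence of gradients* (compare [2]). Let $G\in\mathcal C$ and apply (2.5) to $(F_n+sG,V_n+s\nabla G)$. After squaring, the terms in $s^2$ cancel. Letting $s\to\pm\infty$ gives
$$\int\langle V_n,\nabla G\rangle d\mu_n\to\int\langle\nabla F,\nabla G\rangle d\mu.$$
For $h\in\mathcal C$, the pair $(hF_n,hV_n+F_n\nabla h)$ is also admissible, and
$$2h\langle V_n,\nabla G\rangle=\langle hV_n+F_n\nabla h,\nabla G\rangle+\langle V_n,\nabla(hG)\rangle-\langle GV_n+F_n\nabla G,\nabla h\rangle.$$
We can therefore pass to the limit against the fields $h\nabla G$, whose span is dense. It follows that
$$\mathbf E\langle V_n(X_n),\Psi(X)\rangle\to\int\langle\nabla F,\Psi\rangle d\mu\qquad\text{for all }\Psi\in L^2(\mu;H).$$

*Step 3: conclusion.* Let $F_n$ be near-minimizers, bounded by $2$ and depending only on the projection on $H_n$. Put $V_n=1_{m_n\ge c}\nabla F_n$. By (M1) and the Cauchy–Schwarz inequality, $(F_n,V_n)$ is admissible.

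Let $\Psi=\sum_kh_k\phi^k$ be a finite sum, with $h_k\in\mathcal C$ and $\phi^k$ as in (M2). Put $\Psi_n=\sum_kh_k\phi_n^k$. Then
$$
\begin{aligned}
\int\langle M_n\nabla F_n,\nabla F_n\rangle d\mu_n&\ge\int\big(2\langle V_n,M_n\Psi_n\rangle-\langle M_n\Psi_n,\Psi_n\rangle\big)d\mu_n\\
&\longrightarrow\int\big(2\langle\nabla F,M\Psi\rangle-\langle M\Psi,\Psi\rangle\big)d\mu.
\end{aligned}
$$
The supremum over $\Psi$ is $\int\langle M\nabla F,\nabla F\rangle d\mu$. Since $M$ is bounded and $F$ is in the domain of the closed gradient, the lower bound follows. ∎

### 2.3 Remarks

**Remark 2.5** (The constant $1$). Log-concave measures have $\lambda_t\le1$, by (2.1) and Prékopa's theorem. The threshold $1+Kt^\gamma$ cannot be replaced by a constant larger than $1$. For $\mu_n\propto(1+\varepsilon\cos nx)e^{-x^2/2}dx$ with $\varepsilon$ small, the explicit form of $p_t$ gives $\lambda_t\le1+C\varepsilon$. Yet homogenization slows the limiting dynamics by the factor $\sqrt{1-\varepsilon^2}$.

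**Remark 2.6** (Time discretization). The operator $S_t$ makes a free Gaussian step and returns to the support of $\mu$ by conditional sampling. It is the proximal sampler of [16], a randomized analogue of the step-and-project scheme of [4].

By (2.4), its form $\mathcal E^t(F)=t^{-1}\int F(F-S_tF)d\mu$ is the average of $\mathbf E\|\nabla u_s(Z_s)\|^2$ over $s\le t$. By (2.3), up to factors $1+Ct^\gamma$ and errors $C\sqrt t$, it lies between $\int\|\nabla S_tF\|^2d\mu$ and $\int\|\nabla F\|^2d\mu$. Moreover $\|F-S_tF\|^2_{L^2(\mu)}\le t\,\mathcal E^t(F)$. So for regular $\mu$, using $\mathcal E^t$ in (1.3) changes $J_\mu$ by $O(t^\gamma)$, whatever the number of constraints. We do not study the cost of the conditional sampling.

## 3 Regularity of semiflexible chains

### 3.1 The models

Let $a=1/N$, with $N$ large, and fix $\kappa>0$. From now on $H$ is the space of mean-zero functions in $L^2((0,1);\mathbb R^3)$. A chain $x_1,\dots,x_N$, seen from its center of mass, is a step function in $H$, with $\|x\|^2=a\sum|x_i|^2$. These functions form the subspace $H_N$. Write
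$$x_i'=\frac{x_{i+1}-x_i}a=\rho_i\tau_i,\quad|\tau_i|=1,\qquad V=\frac\kappa{2a}\sum_i|\tau_{i+1}-\tau_i|^2.$$
For the constraints $\rho_i=1$, the matrix $G$ is a multiple of the tridiagonal matrix $\Gamma$ with $\Gamma_{ii}=2$ and $\Gamma_{i,i+1}=-\tau_i\cdot\tau_{i+1}$.

We let $\mu_N$ be any of the following probability measures. The expressions in terms of $\tau$ come from the co-area formula.

- *Rigid bonds:* $\mu_N\propto e^{-V}d\sigma_\Sigma\propto(\det\Gamma)^{1/2}e^{-V}\prod d\tau_i$.
- *Rigid bonds with the Fixman correction:* $\mu_N\propto(\det G)^{-1/2}e^{-V}d\sigma_\Sigma\propto e^{-V}\prod d\tau_i$.
- *Stiff springs:* $\mu_N\propto\exp(-V-\eta^{-1}\sum V_s(\rho_i))\,dx$, for any $0<\eta\le a$. Here $V_s(\rho)=-\frac18\log(1-4(\rho-1)^2)$ on $(\frac12,\frac32)$, and $V_s=+\infty$ elsewhere. Note that $V_s''\ge1$.

We shall use a Haar basis of $H_N$. Split $\{1,\dots,N\}$ repeatedly into halves that are as equal as possible, and call the intervals of the $j$-th generation *level $j$*. Each interval with at least two beads carries three orthonormal functions, which have mean zero and are constant on its halves. Write $x_{<J}$ for the component of $x$ on the levels below $J$. It consists of the averages of $x$ on the intervals of level $J$.

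Let $J_N$ be defined by $2^{J_N}\le N^{1/8}<2^{J_N+1}$, and put
$$\Lambda_Nx=x_{<J_N}+\frac{x-x_{<J_N}}{\log N}.$$
This weight will account for the lower mobility of short wavelengths. Since $|x_i'|\le\frac32$,
$$\|\Lambda_N^{-1/2}x-x\|\le Ca^{1/8}\sqrt{\log N}\quad\text{on the support of }\mu_N.\tag{3.1}$$

**Theorem 3.1.** *There are $K$ and $\gamma$, depending only on $\kappa$, with the following property. For all large $N$ and each of the three models, if $X\sim\mu_N$, then the laws of $X$ and of $\Lambda_N^{-1/2}X$ are $(K,\gamma)$-regular.*

The proof is given in Section 3.3.

### 3.2 Four lemmas

By a *Markov model* we mean a chain with the following structure. The first tangent is uniform. The transitions have densities proportional to $\exp(-\kappa_i|\tau_{i+1}-\tau_i|^2/2a)$, with $\kappa_i=\kappa+O(\sqrt a)$. The $\rho_i$ are either all $1$, or independent of each other and of the tangents, with density proportional to $\rho^2e^{-V_s(\rho)/\eta}$.

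The second and third models are of this type. In a Markov model, $\tau_{i+1}-\tau_i$ and $\rho_i-1$ have Gaussian tails at scale $\sqrt a$, and conditional means $O(a)$. Burkholder's inequality gives
$$\|\rho_j\tau_j-\tau_i\|_p\le C_p(a|i-j|+a)^{1/2}.\tag{3.2}$$
The next three lemmas are proved in the appendices.

**Lemma 3.2** (Fixman factor). *The rigid model has a density with respect to a Markov model with $\rho_i=1$. This density is bounded by $C$, and it equals $1+O(a^{1/5})$ outside probability $O(a^\infty)$.*

Let $\tau(s)$, $0\le s\le1$, be the stationary Brownian motion on $S^2$ with generator $\Delta/2\kappa$. The law $\mu$ of its mean-zero primitive is the *worm-like chain*.

**Lemma 3.3** (Coarse-graining). *Consider a Markov model.*

(i) *It can be coupled with the worm-like chain so that $\|\tau_i-\tau(ia)\|_2\le Ca^{1/4}$.*

(ii) *Let $b\ge a$ be small. Group the bonds into consecutive blocks of length between $b$ and $4b$. The model can be coupled with a chain $\tilde X$ whose bonds $\tilde\tau_i$ are unit vectors, constant on blocks, with transition densities proportional to $\exp(-r_j|\tilde\tau'-\tilde\tau|^2/2)$ between blocks, where $r_j\asymp1/b$. For every interval $I$ of bonds, of length $|I|$, and every $\varepsilon>0$,*
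$$\Big\|a\sum_{i\in I}(\rho_i\tau_i-\tilde\tau_i)\Big\|_p\le C_{p,\varepsilon}\,b^{1-\varepsilon}(|I|+b)^{1/2}.$$

**Lemma 3.4** (Stretching). *Let $X$ follow a Markov model. Let $h\ge\sqrt a$ be small, and let $\phi\in H_N$ satisfy $\max|\phi_i'|\le s\le h^{10}$. There is a diffeomorphism $\Phi$ of the configuration space, measurable in $\phi$, with Jacobian $\mathcal J$ defined by $\mathbf E[F(\Phi(X))\mathcal J(X)]=\mathbf EF(X)$, such that outside probability $O(h^\infty)$*
$$\max_i|\Phi(X)_i-X_i-\phi_i|\le sh^{1/3},\qquad|\log\mathcal J(X)|+|\log\mathcal J(\Phi^{-1}X)|\le h.$$

In the rest of this section, "with overwhelming probability" (w.o.p.) means outside probability $O(t^\infty)$, uniformly in $N$. We say that a random vector $Y$, depending on $N$ and $t$, has *property (P)* if, for some $c>0$,
$$\|\mathrm{Cov}(Y\mid Y+\xi)\|\le1+O(t^c)\quad\text{w.o.p.},$$
where $\xi$ is an independent standard Gaussian vector.

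**Lemma 3.5** (Comparison). *Let $\mathbf P,\mathbf P'$ be probabilities on one space, with $|\log(d\mathbf P'/d\mathbf P)|\le t^c$ w.o.p. under both. Assume that $\|Y-Y'\|\le t^c$ w.o.p., and that $\|Y'\|\le C/t$ always. If $Y$ has (P) under $\mathbf P$, then $Y'$ has (P) under $\mathbf P'$.*

PROOF: Consider the joint laws of the sample point and the observation $z$, where $z=Y+\xi$ under $\mathbf P$ and $z=Y'+\xi$ under $\mathbf P'$. Their likelihood ratio is
$$\frac{d\mathbf P'}{d\mathbf P}\exp\big(\langle Y'-Y,z-Y\rangle-\tfrac12\|Y'-Y\|^2\big).$$
So there is an event $A$, overwhelming for both laws, on which this ratio is $1+O(t^{c/2})$ and $\|Y-Y'\|\le t^c$. In particular, the two laws have the same overwhelming events.

By Markov's inequality, both conditional probabilities of $A^c$ given $z$ are at most $t^{10}$ w.o.p. For such $z$ and every unit vector $e$,
$$
\begin{aligned}
\mathrm{Var}'(\langle e,Y'\rangle\mid z)&\le\mathrm{Var}'(\langle e,Y'\rangle\mid z,A)+Ct^8\\
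&\le(1+Ct^{c/2})\big(\mathrm{Var}(\langle e,Y\rangle\mid z,A)^{1/2}+t^c\big)^2+Ct^8.
\end{aligned}
$$
Finally, $\mathrm{Var}(\,\cdot\mid z,A)\le\mathrm{Var}(\,\cdot\mid z)/\mathbf P(A\mid z)$. ∎

### 3.3 Proof of Theorem 3.1

The idea is that the conditional law of the chain is almost log-concave along geodesics. Two terms oppose this: the tension created by the long wavelengths of the noise, and the curvature of the sphere at the scale of one bond. Steps 1 and 2 weaken these two terms. Steps 3 and 4 then exploit the convexity.

Let $\Lambda$ be $\mathrm{Id}$ or $\Lambda_N$. By (3.1), $\Lambda^{-1/2}X$ is uniformly bounded, so $\lambda_t\le C/t$. It is therefore enough to prove (P) for $(t\Lambda)^{-1/2}X$ and small $t$.

Put $\ell=100\log(1/t)$. If $a<t^{100}$, then (3.1) and Lemma 3.5 allow us to replace $\Lambda$ by $\mathrm{Id}$. We may thus assume $\ell^{-1}\le\Lambda\le1$.

If $t\le a^8$, set $L=1$, $J=0$, $Q=t\Lambda$, $b=a$, and go to Step 3. If $t>a^8$, Lemmas 3.2 and 3.5 reduce the problem to a Markov model. In this case, set $L=t^{-1/1000}$ and choose $J$ with $L^2\le2^J<2L^2$. Let $Q$ equal $tL^2$ on the levels below $J$, and $t\Lambda$ on the others. In both cases we write $|x|_Q=\|Q^{-1/2}x\|$.

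*Step 1: it suffices to prove (P) for $Q^{-1/2}X$.* Let $\zeta$ be an independent Gaussian vector with covariance $Q-t\Lambda$. Let $p$ be the density of $Z=X+\zeta+(t\Lambda)^{1/2}\xi$.

By (2.1), property (P) for $Q^{-1/2}X$ says that $\nabla^2\log p(Z)\le Ct^cQ^{-1}$ w.o.p. Since $Q\ge t\Lambda$, this implies (P) for $(t\Lambda)^{-1/2}(X+\zeta)$.

The step function $\zeta$ has fewer than $2L^2$ jumps, and $\max|\zeta_i|\le L^3\sqrt t$ w.o.p. Replace each jump by a ramp of length $L^{-10}$ and recenter. This gives $\phi$ with
$$\|\phi-\zeta\|\le CL^{-1}\sqrt t,\qquad\max|\phi_i'|\le CL^{13}\sqrt t.$$
Lemma 3.4 applies with $h=L^{-42}$. It gives $\|\Phi(X)-X-\zeta\|\le CL^{-1}\sqrt t$ w.o.p. For exceptional $\zeta$ we take $\Phi=\mathrm{Id}$. Under $\mathbf P'=\mathcal J\mathbf P$, the vector $\Phi(X)$ has the law of the chain. Lemma 3.5 now gives (P) for $(t\Lambda)^{-1/2}X$.

*Step 2: coarse-graining.* If $a\ge(tL)^{1/2}$, put $b=a$ and keep the chain. Otherwise put $b=(tL)^{1/2}$ and apply Lemma 3.3(ii). For $y=X-\tilde X$, Minkowski's inequality gives
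$$\|y\|\le b^{1-\varepsilon},\qquad\|y-y_{<J}\|\le b^{1-\varepsilon}L^{-1}\qquad\text{w.o.p., for each }\varepsilon>0.$$
Hence $|y|_Q\le L^{-1/3}$ w.o.p., and Lemma 3.5 allows us to replace $X$ by $\tilde X$.

In all cases we now have a chain with blocks of length comparable to $b$, where $b\ge(tL)^{1/2}$. It has springs only if $b=a$. It has the factor $(\det\Gamma)^{1/2}$ only if $t\le a^8$.

*Step 3: a midpoint inequality.* A configuration $\omega$ is a point in a product of spheres, one per block, and of intervals if there are springs. Write $e^{-U}$ for its density, and let $Z=X+Q^{1/2}\xi$.

Let $k=\lceil t^{1/4}/a\rceil$. At each block, take two adjacent groups of $k$ beads which together span a bond of the block. The difference of the two averages of $Z$, divided by $ka$, is a convex combination of nearby vectors $\rho_j\tau_j$, plus a Gaussian error of size $O(Lt^{1/8})$. Call its direction $\hat\tau_i(Z)$.

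Let $\mathcal G_z$ be the set of configurations such that, for all $i$,
$$|\tau_{i+1}-\tau_i|\le\ell\sqrt b,\qquad|\rho_i-1|\le\ell\sqrt b,\qquad|\tau_i-\hat\tau_i(z)|\le\tfrac12.$$
There are at most $t^{-1/2}$ blocks. By the Gaussian tails and (3.2), which holds with $b$ in place of its last $a$ for the coarse chain, $\omega\in\mathcal G_Z$ w.o.p.

Take $\omega^\pm\in\mathcal G_z$ and write
$$\tau_i^\pm=\bar\tau_i\pm D_i,\qquad\rho_i^\pm=\bar\rho_i\pm\delta_i,\qquad x^\pm=\bar x\pm w.$$
Then $D_i\perp\bar\tau_i$ and $|\bar\tau_i|^2=1-|D_i|^2\ge\frac34$. The geodesic midpoint $\omega^0$ has tangents $\bar\tau_i/|\bar\tau_i|$ and lengths $\bar\rho_i$. Call its positions $x^0$.

Since $w_i'=\bar\rho_iD_i+\delta_i\bar\tau_i$, we have $|D_i|^2+\delta_i^2\le C|w_i'|^2$. Since $\bar x_i'=\bar\rho_i\bar\tau_i+\delta_iD_i$, we also have
$$a\sum_i|(x^0-\bar x)_i'|\le C\|w'\|^2,\qquad\text{where }\|w'\|^2=a\sum_i|w_i'|^2.\tag{3.3}$$

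Put $\mathcal B=b^{-1}\sum_i|w_{i+1}'-w_i'|^2$. We claim that
$$\tfrac12\big(U(\omega^+)+U(\omega^-)\big)-U(\omega^0)\ge c\,\mathcal B-\sigma_1\|w'\|^2,\qquad\sigma_1=C\ell^2b^{-1}+CN^5\,1_{t\le a^8}.\tag{3.4}$$
There are three contributions.

- The bending energy is quadratic, so its average at $\tau^\pm$ is its value at $\bar\tau$ plus its value at $D$. Also $|\tau^0_{i+1}-\tau^0_i|^2\le|\bar\tau_{i+1}-\bar\tau_i|^2/(|\bar\tau_i||\bar\tau_{i+1}|)$. Passing from $\bar\tau$ to $\tau^0$ therefore costs at most $C\ell^2b^{-1}\|w'\|^2$.
- The springs gain at least $\sum\delta_i^2/2a$. Together with the bending energy of $D$, this is at least $c\mathcal B-C\ell^2b^{-1}\|w'\|^2$, because $|\bar\rho_{i+1}-\bar\rho_i|\le2\ell\sqrt b$.
- One always has $\Gamma\ge cN^{-2}$, by comparison with the Dirichlet Laplacian. So the Hessian of $\log\det\Gamma$ on the product of spheres is bounded by $CN^4$. This costs at most $CN^4\sum|D_i|^2\le CN^5\|w'\|^2$.

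The midpoint $x^0$ may be much less likely than $x^\pm$ given $z$. To absorb this, we replace the Gaussian by a density with heavier tails. For a Haar coordinate $n$ of level $j$, put $\ell_n=\ell(j+1)$, and define
$$\psi(y)=\inf_r\Big\{\tfrac12\|y-r\|^2+\sum_n\ell_n|r_n|\Big\}\le\tfrac12\|y\|^2.$$
Integrating coordinate by coordinate gives
$$\frac{\int e^{-\psi(y)}dy}{\int e^{-\|y\|^2/2}dy}\le\prod_n\big(1+e^{-\ell_n^2/2}\big)=1+O(t^\infty).\tag{3.5}$$
For any $r\in H_N$, the absolute values of the coefficients of level $j$ sum to at most $C2^{-j/2}a\sum|r_i'|$. So (3.3) gives
$$\psi\big(Q^{-1/2}(x^0-z)\big)\le\tfrac12|\bar x-z|_Q^2+\sigma_2\|w'\|^2,\qquad\sigma_2=\frac{C\ell^3}{L\sqrt t}.\tag{3.6}$$

We next bound $\|w'\|$. If $t\le a^8$, then $\|w'\|^2\le4a^{-2}\|w\|^2\le4t^{3/4}|w|_Q^2$, while $\sigma_1+\sigma_2\le Ct^{-5/8}$.

If $t>a^8$, compare $w_i'$ with its average $(w_{i+k}-w_i)/ka$, using the backward average in the second half of the chain. The difference vanishes if $k=1$. Otherwise $b\le t^{1/4}$, and its squared norm is at most $C\sqrt t\,\mathcal B$. Moreover, since $ka\le2L^{-4}$,
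$$a\sum_i|w_{i+k}-w_i|^2\le C\|w-w_{<J}\|^2+Cka\,L^2\|w_{<J}\|^2\le Ct\,|w|_Q^2.$$
Thus $\|w'\|^2\le C\sqrt t\,(|w|_Q^2+\mathcal B)$, while $(\sigma_1+\sigma_2)\sqrt t\le C\ell^3L^{-1/2}$.

In both cases, adding (3.4) and (3.6) gives, with $\varepsilon=O(t^c)$,
$$\frac12\sum_\pm\Big(U(\omega^\pm)+\tfrac12|x^\pm-z|_Q^2\Big)\ge U(\omega^0)+\psi\big(Q^{-1/2}(x^0-z)\big)+\frac{1-\varepsilon}2|w|_Q^2.\tag{3.7}$$

*Step 4: conclusion.* We use the Prékopa–Leindler inequality on complete manifolds with nonnegative Ricci curvature [5]. It states that if $f_0(\omega^0)^2\ge f_+(\omega^+)f_-(\omega^-)$ whenever $\omega^0$ is a midpoint of $\omega^\pm$, then $(\int f_0)^2\ge\int f_+\int f_-$. Functions of the $\rho_i$ are extended by zero to the whole line.

Let $Y=Q^{-1/2}X$, fix $e\in H_N$, and take
$$f_\pm=1_{\mathcal G_z}\,e^{-U-|x-z|_Q^2/2\pm\langle e,Y\rangle},\qquad f_0=e^{-U-\psi(Q^{-1/2}(x-z))+\|e\|^2/(2-2\varepsilon)}.$$
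The hypothesis holds by (3.7).

Let $p$ be the density of $Z$. Let $\tilde p\ge p$ be given by the same integral with $\psi$ in place of the quadratic form. By (3.5), $\mathbf E[(\tilde p/p)(Z)]=1+O(t^\infty)$. By Markov's inequality, w.o.p. the observation $z$ satisfies both $\tilde p(z)/p(z)\le1+t^{10}$ and $\mathbf P(\mathcal G_z\mid z)\ge1-t^{10}$.

For such $z$, let $\nu$ be the law of $\omega$ given $z$ and $\mathcal G_z$. For every $e$,
$$1+\mathrm{Var}_\nu\langle e,Y\rangle\le\int e^{\langle e,Y\rangle}d\nu\int e^{-\langle e,Y\rangle}d\nu\le(1+Ct^{10})\,e^{\|e\|^2/(1-\varepsilon)}.$$
Taking $\|e\|^2=t$ gives $\|\mathrm{Cov}_\nu Y\|\le1+O(t^c)$. Since $\|Y\|\le C/t$, removing the conditioning on $\mathcal G_z$ costs $O(t^8)$. This proves (P). ∎

## 4 Filaments with hydrodynamic interactions

### 4.1 The model and its limit

Let the beads have radius $R=\varrho a$, for any fixed $\varrho>0$. Write $\hat y=y/|y|$, and let $\mathcal O(y)=(\mathrm{Id}+\hat y\otimes\hat y)/|y|$ be the Oseen tensor. The Rotne–Prager–Yamakawa tensor [21], including its standard form for overlapping beads [22], is
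$$\mathcal M(y)=\int_{S^2}\!\int_{S^2}\mathcal O(y+Ru-Ru')\,du\,du',$$
where $du$ is the uniform probability. It satisfies $|\mathcal M(y)|\le C/\max(|y|,a)$, and $|\mathcal M(y)-\mathcal O(y)|\le Ca^2|y|^{-3}$.

The mobility of the chain is
$$(M_Nf)_i=\frac a{2\log N}\sum_j\mathcal M(x_i-x_j)f_j.$$
This normalization measures time in units of $4\pi\eta_{\rm f}/\log N$, where $\eta_{\rm f}$ is the viscosity. The limiting mobility is $(Mf)(s)=(\mathrm{Id}+\tau(s)\otimes\tau(s))f(s)$. Both are compressed to $H$, which amounts to following the shape of the chain.

**Theorem 4.1.** *For each $N$, let $\mu_N$ be any of the three models of Section 3.1, and let $\mu$ be the worm-like chain.*

(i) *The gradient is closable in $L^2(\mu)$. Thus $\mathcal E_{\mu,M}$ is the closure of*
$$F\mapsto\int\!\!\int_0^1\Big(|\nabla F(s)|^2+\big(\tau(s)\cdot\nabla F(s)\big)^2\Big)ds\,d\mu,\qquad F\in\mathcal C.$$

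(ii) *For every $T>0$, the stationary dynamics of $(\mu_N,M_N)$ converges in law in $C([0,T];H)$ to that of $(\mu,M)$.*

(iii) *For the identity mobility, $|J_{\mu_N}(\alpha,f)-J_\mu(\alpha,f)|\le C_\alpha N^{-\gamma/10}$ for every test function $f$.*

At each time, the limit is almost surely an inextensible curve. By (i), however, the martingale part of $\langle X_t,\phi\rangle$ has bracket $2\int_0^t\langle M(X_u)\phi,\phi\rangle du$, exactly as for an unconstrained filament. The projector in (1.1) has disappeared from the noise.

### 4.2 Self-contacts

Put $d_{ij}=|x_i-x_j|$. Call a pair $i\ne j$ *folded* if $d_{ij}<a|i-j|/4$. With the convention $\tau_N=\tau_{N-1}$, let
$$e_{ij}=\frac{x_j-x_i}{a(j-i)}-\tau_i.$$
By (3.2), $\|e_{ij}\|_p\le C_p(a|i-j|)^{1/2}$, and $|e_{ij}|\ge\frac34$ for a folded pair. By Lemma 3.2, it suffices to prove the next two lemmas for Markov models.

**Lemma 4.2.** *The probability that $(i,j)$ is folded and $d_{ij}\le r$ is at most $Cr^{5/2}$ for $r\ge a^{10}$. It is at most $CN^3r^2$ for every $r$.*

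PROOF: Let $i<j$. Given the later tangents and the lengths, $\tau_i$ has a density bounded by $CN$. This gives the second bound.

For the first, we may take $r$ small. Put $h=r^{1/200}$ and $\theta=h^{1/6}$. If $a|i-j|\le\theta$, the pair is folded with probability $O(h^\infty)$.

Otherwise, let $|y|\le r'\le h^{11}$. Apply Lemma 3.4 to a ramp with $\phi_j-\phi_i=y$, taking $s=r'/\theta$. This gives
$$\mathbf P(d_{ij}\le\theta r')\le2\,\mathbf P(|x_j-x_i-y|\le3\theta r')+O(h^\infty).$$
Averaging over $y$ in the ball of radius $r'$, we get
$$\mathbf P(d_{ij}\le\theta r')\le C\theta^3\,\mathbf P(d_{ij}\le2r')+O(h^\infty).$$
Iterate from the radius $r$ until the radius exceeds $\theta h^{11}$. The number of steps is bounded by a universal constant. Hence $\mathbf P(d_{ij}\le r)\le Ch^{-34}r^3\le Cr^{5/2}$. ∎

### 4.3 Estimates on the mobility

**Lemma 4.3.** (i) *For Lipschitz $\phi$, with cell averages $\phi_i$,*
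$$\mathbf E\;a\sum_i\big|(M_N\phi)_i-(\mathrm{Id}+\tau_i\otimes\tau_i)\phi_i\big|^2\le C_\phi(\log N)^{-2}.$$

(ii) *We have $M_N\ge m_N\Lambda_N$ on $H_N$, where $\mathbf E[m_N^{-1};m_N<c]\to0$ for some $c>0$.*

PROOF: (i) By Lemma 4.2, $\mathcal M(x_i-x_j)1_{\rm folded}$ is bounded in $L^2$. Using the bound on $e_{ij}$, we obtain for $i\neq j$
$$\Big\|\mathcal M(x_i-x_j)-\frac{\mathrm{Id}+\tau_i\otimes\tau_i}{a|i-j|}\Big\|_2\le\frac C{(a|i-j|)^{1/2}}+\frac C{a|i-j|^3}.$$
After multiplication by $a$, these errors have a bounded sum over $j$. The diagonal term is bounded too, and so is the error made in replacing $\phi_j$ by $\phi_i$. Finally, $\sum_{j\ne i}|i-j|^{-1}-2\log N$ is bounded in $L^2(0,1)$. Dividing by $2\log N$ proves (i).

(ii) *A bound for every configuration.* Let $\mathcal W$ be the sum of $a/d_{ij}$ over folded pairs with $d_{ij}\le3R$. Lemma 4.2 gives $\mathbf E\mathcal W\le Ca^{1/2}$. We claim that
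$$\|f\|^2\le C(1+\mathcal W)\log N\,\langle M_Nf,f\rangle.\tag{4.1}$$
Let $\sigma_i$ be the uniform probability on the surface of bead $i$. The variational principle for the Stokes equations reads
$$2\log N\,\langle M_Nf,f\rangle=\sup_{\operatorname{div}u=0}\Big\{2a\sum_if_i\cdot\!\int u\,d\sigma_i-\frac1{8\pi}\int|\nabla u|^2\Big\}.$$

Let $r=c_1a/(1+\mathcal W)$, with $c_1$ small. The $r$-neighborhood of sphere $j$ covers a fraction at most $r/d_{ij}$ of sphere $i$, and none of it if $d_{ij}>3R$. Hence, on at least half of sphere $i$, all other spheres are at distance at least $r$ and the tangential part of $f_i$ has norm at least $|f_i|/2$. In this set choose an $r$-separated family of about $(a/r)^2$ points.

Let $\chi$ be a nonnegative bump function supported in the ball of radius $\frac13$. The field $(\partial_3(y_3\chi),0,-\partial_1(y_3\chi))$ is divergence-free and equals $(\chi,0,0)$ on $\{y_3=0\}$. At each chosen point, place a copy of it, dilated by $r$. Orient the third axis along the normal, and the first along the tangential part of $f_i$.

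The sum $u_i$ of these copies satisfies
$$f_i\cdot\int u_i\,d\sigma_i\ge c|f_i|,\qquad\int|\nabla u_i|^2\le Ca^2/r.$$
Its support is strictly closer to sphere $i$ than to any other sphere, so the supports of the $u_i$ are disjoint. Optimizing over linear combinations of the $u_i$ proves (4.1).

*A bound for long wavelengths.* Let $A$ be the event that:

- $|\rho_j\tau_j-\tau_i|\le a^{1/20}$ whenever $a|i-j|\le4a^{1/8}$;
- $d_{ij}\ge a^{1/4}$ for all other pairs.

The first condition fails with probability $O(a^\infty)$, by (3.2). For the second, apply Lemma 4.2 to a net of beads with spacing $a^{1/4}$. This gives $\mathbf P(A^c)\le Ca^{-1/2}a^{5/8}=Ca^{1/8}$. On $A$ we have $\mathcal W=0$.

The Fourier transform of $\mathcal O$ is $8\pi|k|^{-2}(\mathrm{Id}-\hat k\otimes\hat k)$. That of $\mathcal M$ has the extra factor $(\sin(R|k|)/R|k|)^2$. Let $\mathcal K$ be the Schwartz kernel whose transform is that of $\mathcal O$ multiplied by a nonzero smooth radial function $\chi_1\ge0$, supported in $\frac12<|k|<1$. Put
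$$(T_rf)_i=\frac ar\sum_j\mathcal K\Big(\frac{x_i-x_j}r\Big)f_j.$$
Comparing Fourier transforms gives
$$T_r\ge0,\qquad\int_{a^{1/2}}^{a^{1/3}}T_r\,\frac{dr}r\le C\log N\;M_N.\tag{4.2}$$
Integrating the transform over the plane $k\perp\tau$ gives $\int_{\mathbb R}\mathcal K(s\tau)ds=c_0(\mathrm{Id}+\tau\otimes\tau)$, with $c_0>0$.

Work on $A$, with $a^{1/2}\le r\le a^{1/3}$. Let $g$ be constant on the intervals of level $J_N$. Then
$$\|T_rg-c_0(\mathrm{Id}+\tau\otimes\tau)g\|\le Ca^{1/20}\|g\|.$$
Indeed, the pairs with $a|i-j|>4a^{1/8}$ contribute $O(a^\infty)$. For the others, replacing $x_j-x_i$ by $a(j-i)\tau_i$ costs $O(a^{1/20})$, and the resulting Riemann sum has error $O(a/r)$. Finally, the beads within $a^{1/4}$ of the end of an interval form a fraction $O(a^{1/8})$ of it.

Given $f\in H_N$, take $g=c_0^{-1}(\mathrm{Id}+\tau\otimes\tau)^{-1}f_{<J_N}$, with $\tau$ frozen on each interval. The Cauchy–Schwarz inequality for $T_r$ gives
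$$\|f_{<J_N}\|^2\le\langle f,T_rg\rangle+Ca^{1/20}\|f\|\,\|f_{<J_N}\|\le C\big(\langle T_rf,f\rangle^{1/2}+a^{1/20}\|f\|\big)\|f_{<J_N}\|.$$
Divide by $\|f_{<J_N}\|$, square, and average over $r$ using (4.2). Together with (4.1), this yields $M_N\ge c\Lambda_N$ on $A$.

On $A^c$ we use (4.1) alone. This gives $\mathbf E[m_N^{-1};A^c]\le C(a^{1/8}+a^{1/2})\log N\to0$. ∎

### 4.4 Proof of Theorem 4.1

By Lemmas 3.2 and 3.3(i), we can couple $X_N\sim\mu_N$ and $X\sim\mu$ so that positions and tangents converge in mean square. The same lemmas give $d(\mu_N,\mu)\le Ca^{1/5}$. Item (iii) then follows from Theorems 2.2 and 3.1.

We prove (i). Let $\Omega(s)$ be a smooth deterministic antisymmetric matrix, and let $v_\Omega$ be the mean-zero primitive of $\Omega\tau$. For the model with the Fixman correction, the vector field $\dot\tau_i=\Omega_i\tau_i$, with $\Omega_i=\Omega(ia)$, has divergence
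$$\frac\kappa a\sum_i\tau_i\cdot(\Omega_{i+1}-\Omega_i)\tau_{i+1}.$$
This is a sum of martingale differences, bounded in $L^2$. Integrating by parts and letting $N\to\infty$ gives $|\int\langle\nabla F,v_\Omega\rangle d\mu|\le C_\Omega\|F\|_{L^2(\mu)}$ for $F\in\mathcal C$.

Suppose that $F_n\to0$ and $\nabla F_n\to g$ in $L^2(\mu)$. Applying the last bound to $hF_n$, for $h\in\mathcal C$, gives $\langle g,v_\Omega\rangle=0$ almost surely. Let $\Omega$ range over a countable dense set. It follows that, almost surely, $\int_s^1g$ is parallel to $\tau(s)$ for every $s$. If this primitive were nonzero somewhere, $\tau$ would be $H^1$ on an interval, which is impossible for a Brownian path. Hence $g=0$.

For (ii), apply Theorem 2.4 to $\Lambda_N^{-1/2}X_N$, whose mobility is $\Lambda_N^{-1/2}M_N\Lambda_N^{-1/2}$. Regularity is Theorem 3.1, and (M1) is Lemma 4.3(ii).

For (M2), let $\phi$ be Lipschitz, and let $\phi_N$ be the image under $\Lambda_N^{1/2}$ of its projection on $H_N$. The operator $\Lambda_N^{-1/2}$ multiplies the error in Lemma 4.3(i) by at most $\sqrt{\log N}$, so this error still vanishes. By (3.2), the component of $(\mathrm{Id}+\tau\otimes\tau)\phi$ on levels at least $J_N$ is $O(a^{1/16})$ in $L^2$. This proves (M2). By (3.1), the finite-dimensional distributions of the original chains converge.

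It remains to prove tightness. All the $\mu_N$ are carried by one compact subset of $H$, and their forms are regular and strongly local in the sense of [8]. The Lyons–Zheng decomposition [8, Section 5.7] writes increments of $\langle X_t,\phi\rangle$ in terms of a forward and a backward martingale. Their brackets grow at rate at most $2\langle M_N\phi,\phi\rangle$. For Lipschitz $\phi$, this rate is bounded in $L^2$ by Lemma 4.3(i). Hence
$$\mathbf E\langle X_t-X_s,\phi\rangle^4\le C_\phi|t-s|^2,$$
uniformly in $N$. Kolmogorov's criterion completes the proof. ∎

## A The Fixman factor: proof of Lemma 3.2

We work under the model with the Fixman correction. The variables $1-\tau_i\cdot\tau_{i+1}$ are then independent and identically distributed. They have mean $m\asymp a$ and exponential tails at scale $a$. Let $\epsilon_i$ be their centered versions.

Write $\Gamma=\Gamma_0+E$, where $\Gamma_0=\mathbf E\Gamma$ and $E_{i,i+1}=E_{i+1,i}=\epsilon_i$. Put $B=\Gamma_0^{-1/2}E\,\Gamma_0^{-1/2}$. We have
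$$y^T\Gamma_0y\ge c\sum_i\big((y_{i+1}-y_i)^2+ay_i^2\big),\qquad0\le(\Gamma_0^{-1})_{ij}\le Ca^{-1/2}e^{-c\sqrt a|i-j|}.$$
The second bound follows by comparing the Neumann series with that of the same operator on $\mathbb Z$. Now
$$(\det\Gamma)^{1/2}\propto e^{\frac12\operatorname{tr}B}e^{-\Theta},\qquad\Theta=\tfrac12\big(\operatorname{tr}B-\log\det(\mathrm{Id}+B)\big)\ge0.$$

Since $\frac12\operatorname{tr}B=\sum_i(\Gamma_0^{-1})_{i,i+1}\epsilon_i$, the first factor produces a Markov model with
$$\kappa_i=\kappa-a(\Gamma_0^{-1})_{i,i+1}=\kappa+O(\sqrt a).$$
Its density is bounded in $L^2$, because $a^2\sum_i(\Gamma_0^{-1})_{i,i+1}^2\le C$. Events of probability $O(a^\infty)$ therefore remain so under this model. It remains to show that $\Theta$ is concentrated near a bounded constant.

First, $\operatorname{tr}B^2=\sum k_{ij}\epsilon_i\epsilon_j$, with $|k_{ij}|\le Ca^{-1}e^{-c\sqrt a|i-j|}$. Its mean is bounded. The moment inequality for quadratic forms in independent centered variables [23] gives
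$$\|\operatorname{tr}B^2-\mathbf E\operatorname{tr}B^2\|_p\le C_p\,a^2\Big(\sum k_{ij}^2\Big)^{1/2}\le C_pa^{1/4}.$$

Second, cut the indices into groups of about $a^{-1/2}$. Outside probability $O(a^\infty)$, all partial sums of the $\epsilon_i$ within a group are at most $a^{7/10}$. Summation by parts in each group then gives
$$|y^TEy|\le Ca^{7/10}\sum_i\big(a^{1/2}y_i^2+a^{-1/2}(y_{i+1}-y_i)^2\big)\le Ca^{1/5}\,y^T\Gamma_0y.$$
Thus $\|B\|\le Ca^{1/5}$, and $\Theta=\frac14\mathbf E\operatorname{tr}B^2+O(a^{1/5})$ outside probability $O(a^\infty)$. Since $e^{-\Theta}\le1$, both assertions follow after normalization. ∎

## B Coarse-graining: proof of Lemma 3.3

Let $\beta$ be a stationary Brownian motion on $S^2$ with generator $\frac12\Delta$. We first represent one transition of the chain by $\beta$ at an independent random time, as in [11].

Start a Brownian motion $B$ of $\mathbb R^3$ at $\sqrt r\,\tau$, and condition on $|B_1|=\sqrt r$. The direction $\tau'$ of $B_1$ has density proportional to $e^{-r|\tau'-\tau|^2/2}$. By the skew-product decomposition, $\tau'$ is a spherical Brownian motion evaluated at the independent time $T=\int_0^1|B_u|^{-2}du$.

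Given $\tau'$, we have $B_u=\sqrt r\,((1-u)\tau+u\tau')+\mathsf b_u$, where $\mathsf b$ is a standard Brownian bridge. Expanding $|B_u|^{-2}$ gives, outside probability $O(r^{-\infty})$,
$$T=r^{-1}-2r^{-3/2}\int_0^1\tau\cdot\mathsf b_u\,du+O(r^{-2+\varepsilon}).$$
The middle term is a centered Gaussian variable.

Use independent copies of $T$, with $r=\kappa_i/a$. We obtain $\tau_i=\beta(c_i)$, with clocks $c_i$ independent of $\beta$. Outside probability $O(a^\infty)$,
$$|c_i-\bar c_i|\le a^{1-\varepsilon}\quad\text{for all }i,\qquad\text{where }\bar c_i=\sum_{k<i}a/\kappa_k.$$
Since $\bar c_i=ia/\kappa+O(\sqrt a)$, this proves (i), with $\tau(s)=\beta(s/\kappa)$.

For (ii), let $1/r_j$ be the sum of $a/\kappa_k$ over block $j$. Construct $\tilde\tau_i=\beta(\tilde c_i)$ in the same way, from the same $\beta$. Outside probability $O(b^\infty)$, all $c_i$ and $\tilde c_i$ are within $b^{1-\varepsilon}$ of $\bar c_i$. Moreover,
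$$a\sum_{i\in I}(\tau_i-\tilde\tau_i)=\int g\,d\beta,\qquad g(u)=a\sum_{i\in I}\big(1_{u\le c_i}-1_{u\le\tilde c_i}\big).$$
On that event, $|g|\le Cb^{1-\varepsilon}$, and the support of $g$ has length at most $C(|I|+b^{1-\varepsilon})$. The process $\beta$ is a martingale plus a bounded drift. Conditionally on the clocks, the Burkholder–Davis–Gundy inequality gives the required bound, after renaming $\varepsilon$.

Finally, the lengths contribute $\|a\sum_{i\in I}(\rho_i-1)\tau_i\|_p\le C_pa|I|^{1/2}$, by independence. ∎

## C Stretching an inextensible chain: proof of Lemma 3.4

We build a field $\dot\tau_i=\Omega_i\tau_i$ with antisymmetric $\Omega_i$, keeping the lengths fixed. The map $\Phi$ will be its flow at time $s$. We write $(x\wedge y)u=x(y\cdot u)-y(x\cdot u)$, and $O_p(\cdot)$ for a bound in every $L^p$.

Cut the bonds into cells of length comparable to $h$. On each cell, choose weights $\chi_i$ and $\omega_i$ with the following properties:

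- they vanish at the first and last bond, are $O(h^{-1})$, and have increments $O(ah^{-2})$;
- $a\sum\chi_i=1$ and $a\sum\omega_i=0$;
- $a\sum_{j\le i}\omega_j\ge c$ on the middle third of the cell.

Sampled sine functions will do. For cell $k$, let $e_k$ be its first tangent. Let $\Delta_k=O(h)$ be the increment of $\phi/s$ across it. Put $y_k=a\sum\omega_i\tau_i$.

By (3.2), $y_k=O_p(h^{1/2})$, and
$$e_k\cdot y_k=-\tfrac a2\sum\omega_i|\tau_i-e_k|^2=O_p(h).$$
Also $\mathbf E\,\tau_i\cdot\tau_j=e^{-|T_i-T_j|}$, for numbers $T_i$ with $T_{i+1}-T_i\asymp a$. Expanding the exponential gives
$$\mathbf E|y_k|^2=2\sum_i(T_{i+1}-T_i)\Big(a\sum_{j\le i}\omega_j\Big)^2+O(h^2)\asymp h.$$

On cell $k$, define
$$\Omega_i=\chi_i\,\Delta_k\wedge e_k+\omega_i\,\frac{\Delta_k\cdot e_k}{\mathbf E|y_k|^2}\;e_k\wedge y_k.$$
The first term turns the cell. The second flattens or amplifies its undulation. We always have $|\Omega_i|\le C/h$, and the maximum of $|\Omega_i|$ over a cell is $O_p(h^{-1/2})$. Summing over the cell,
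$$a\sum_i\Omega_i\tau_i=\Delta_k+(\Delta_k\cdot e_k)\,e_k\Big(\frac{|y_k|^2}{\mathbf E|y_k|^2}-1\Big)+O_p(h^{3/2}).$$
By rotation invariance, $|y_k|$ is independent of $e_k$ and of all earlier tangents. So the middle terms are martingale differences of size $O_p(h)$.

There are $O(1/h)$ cells, so the accumulated error is $O_p(h^{1/2})$. An incomplete cell contributes $O_p(h^{1/2})$. The lengths contribute at most $a\sum|\rho_i-1||\Omega_i|=O_p((a/h)^{1/2})=O_p(h^{1/2})$. After a union bound over the cells, the velocity of every bead is within $h^{2/5}$ of $\phi_i/s$, outside probability $O(h^\infty)$.

Along the flow, $|\ddot\tau_i|\le Ch^{-2}$. Since $s\le h^{10}$, this proves the first estimate of the lemma.

The divergence of the field with respect to the law of the chain is
$$\mathcal D=O(h^{-2})+\sum_i\frac{\kappa_i}a\,\tau_i\cdot(\Omega_{i+1}-\Omega_i)\tau_{i+1}.$$
The first term comes from the dependence of $\Omega_i$ on $\tau_i$ through $y_k$. On each cell, the second is a combination, with bounded random coefficients, of the martingale $\sum_i\kappa_ia^{-1}(\chi_{i+1}-\chi_i)\,\tau_i\wedge\tau_{i+1}$ and its analogue for $\omega$. Each of these is $O_p(h^{-3/2})$. Hence $\|\mathcal D\|_p\le C_ph^{-3}$.

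Let $\Phi_u$ be the flow, and put $A_u=\int_0^u|\mathcal D|\circ\Phi_{u'}\,du'$, so that $|\log\mathcal J|\le A_s$. On $\{A_u<1\}$, the Jacobian of $\Phi_u$ is at least $e^{-1}$. Therefore
$$\|\min(1,A_s)\|_p\le\int_0^s\big\|1_{A_u<1}\,\mathcal D\circ\Phi_u\big\|_p\,du\le e\,s\,\|\mathcal D\|_p\le C_ph^7.$$
The same bound holds for the reversed flow. Markov's inequality gives the second estimate. ∎
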